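# A Short Proof of the Mitra–Wang Concavity Theorem for Risk-Aware Traffic Engineering

Claude

*Autonomous unpublished manuscript*

Abstract— **Mitra and Wang provision a network for independent random demands by maximizing the mean revenue less a multiple of its standard deviation. Their main structural theorem says that the Hessian of this objective is negative semi-definite wherever it exists, the revenue variance is positive, and the gradient is nonnegative. We prove the theorem without computing a second derivative. One application of the Cauchy–Schwarz inequality gives a function that touches the objective from above, and the hypothesis makes that function concave in the directions that matter. We also reprove the companion result on unimodality. Finally, we show that a feasible point satisfying the first-order optimality condition is a global maximum, provided that its revenue variance is positive and each demand exceeds its bandwidth with positive probability.**

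Keywords- **Traffic Engineering, Mean-Risk Analysis, Standard Deviation, Concavity, Global Optimality**

## I. Introduction

Off-line traffic engineering commits bandwidth before demand is known, so the resulting revenue is random. Mitra and Wang [6] evaluate a provisioning decision by the mean revenue minus a multiple of its standard deviation. This objective need not be concave. Their analysis of its tractability rests on [6, Theorem 2]: for independent demands, the Hessian is negative semi-definite wherever the gradient is nonnegative. Positive revenue variance and existence of the Hessian are implicit in that statement.

The original proof, the only one known to us, has four steps. It establishes a variance inequality for truncated random variables by differentiation. It computes the diagonal and off-diagonal second derivatives of the objective. It splits the Hessian into three matrices. It then determines the sign of each, using the variance inequality twice and the arithmetic–geometric mean inequality on every pair of demands.

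The proof in this paper needs none of these steps. It uses two facts: a covariance is at most the product of the standard deviations, and $\min(T,y)$ is concave in $y$. The theorem is obtained with its original hypothesis and conclusion.

The ingredients have a history. Writing the standard deviation as a maximum of covariances is its standard dual representation; see Rockafellar, Uryasev and Zabarankin [7]. A monotone concave functional of concave payoffs is concave, a principle used by Ruszczyński and Shapiro [8]. Variance-based criteria are not monotone, however. Ahmed [1] studies their tractability, and Maccheroni et al. [5] study the domain on which the mean-variance criterion is monotone. The Mitra–Wang theorem reaches beyond the corresponding domain for the standard deviation, because the usual dual weight can be negative under its hypothesis. Our contribution is to use independence to replace that weight by one weight per demand. The hypothesis is then exactly what makes the relevant weights nonnegative.

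A second related line of work treats expected-value objectives with truncated decisions by taking the mean truncated quantities as variables; see Feng and Shanthikumar [4] and Chen et al. [2]. Fatkhullin, He and Hu [3, Proposition 1] explain how such hidden convexity makes stationary points globally optimal. Our main proof uses no change of variables, but our result on global optimality is in the spirit of this work.

Section II gives the model. Section III proves the main theorem and then treats unimodality and global optimality. Section IV illustrates the argument with uniform demands, and Section V concludes.

## II. Model

### A. Demand, Revenue, and Risk

Let $\mathcal V$ be a finite set of demands. Their volumes $T_v$ are independent nonnegative random variables, with distribution functions $F_v$ and tails $\bar F_v=1-F_v$. Demand $v$ has unit price $\pi_v>0$. A bandwidth vector $d$ earns the revenue

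$$W(d)=\sum_{v\in\mathcal V}\pi_v\min(T_v,d_v).$$

Let $S(d)$ be the standard deviation of $W(d)$. For a risk parameter $\delta\ge0$, the objective is

$$\Theta(d)=E\,W(d)-\delta S(d). \tag{1}$$

These definitions make sense for every real vector $d$, since $\min(T_v,d_v)$ is bounded.

Write $m_v(t)$ and $s_v^2(t)$ for the mean and variance of $\min(T_v,t)$, so that $S^2(d)=\sum_v\pi_v^2s_v^2(d_v)$. Their right derivatives are $\bar F_v(t)$ and $2(t-m_v(t))\bar F_v(t)$. Hence, when $S(d)>0$, the right partial derivative of $\Theta$ with respect to $d_v$ is

$$g_v=\pi_v\bar F_v(d_v)\,b_v,\qquad\text{where}\qquad b_v=1-\delta\pi_v\frac{d_v-m_v(d_v)}{S(d)}. \tag{2}$$

If in addition each $F_v$ is continuous near $d_v$, then $g$ is the gradient. If each $F_v$ is also differentiable at $d_v$, then $\Theta$ is twice differentiable at $d$. This is the setting of the Hessian formulas in [6].

We call $v$ *saturated* at $d$ if $\bar F_v(d_v)=0$, that is, if $T_v\le d_v$ almost surely.

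### B. Network Constraints

Each demand has a finite set $\mathcal R(v)$ of admissible routes and a minimum bandwidth $\underline d_v>0$. Link $l$ has capacity $C_l$. The feasible set $\mathcal D$ consists of the vectors $d\ge\underline d$ for which there are route flows $\xi_{vr}\ge0$ with

$$\sum_{r\in\mathcal R(v)}\xi_{vr}=d_v\quad\text{for all }v,\qquad \sum_v\sum_{r\in\mathcal R(v):\,l\in r}\xi_{vr}\le C_l\quad\text{for all }l.$$

The set $\mathcal D$ is convex. Scaling down flows shows that

$$y\in\mathcal D\ \text{ and }\ \underline d\le z\le y\quad\Longrightarrow\quad z\in\mathcal D. \tag{3}$$

The flows do not appear in (1). Including them as variables only adds zero rows and columns to the Hessian, so we omit them.

## III. Model Analysis and Properties

### A. The Shape of the Objective Function

Lemma 1 and the argument following Theorem 1 form the entire proof of the main result. Fix $d$ with $S(d)>0$, and define

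$$q_v=1-\delta\pi_v\frac{\min(T_v,d_v)-m_v(d_v)}{S(d)},\qquad \Phi(y)=\sum_{v\in\mathcal V}\pi_v\,E\big[q_v\min(T_v,y_v)\big]. \tag{4}$$

The random weights $q_v$ do not depend on $y$. They satisfy $q_v\ge b_v$, because $\min(T_v,d_v)\le d_v$.

**Lemma 1** For every $y$ we have $\Theta(y)\le\Phi(y)$, with equality at $y=d$.

*Proof:* By independence, distinct demands contribute nothing to $\operatorname{Cov}(W(d),W(y))$. Thus (4) reads

$$\Phi(y)=E\,W(y)-\delta\,\frac{\operatorname{Cov}(W(d),W(y))}{S(d)}.$$

By the Cauchy–Schwarz inequality, the covariance is at most $S(d)S(y)$, with equality at $y=d$. □

**Theorem 1** (Mitra and Wang [6, Theorem 2]) Suppose that $S(d)>0$ and that $\Theta$ is twice differentiable at $d$, with Hessian $H$. If

$$\frac{\partial\Theta}{\partial d_v}=\pi_v\bar F_v(d_v)\,b_v\ge0\quad\text{for all }v\in\mathcal V, \tag{5}$$

then $H$ is negative semi-definite.

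*Proof:* If $v$ is saturated, then $\partial\Theta/\partial y_v$ vanishes near $d$ on the half-space $y_v\ge d_v$. So row $v$ of $H$ is zero, and by symmetry so is column $v$. It therefore suffices to consider directions $h$ that vanish on the saturated demands.

For every other demand, (5) gives $q_v\ge b_v\ge0$. Since $\min(T_v,\cdot)$ is concave, so is $t\mapsto\Phi(d+th)$. By Lemma 1,

$$\Theta(d+th)+\Theta(d-th)\le\Phi(d+th)+\Phi(d-th)\le2\Phi(d)=2\Theta(d).$$

Subtract $2\Theta(d)$, divide by $t^2$, and let $t\to0$ to obtain $h^{T}Hh\le0$. □

### B. Unimodality

For completeness we prove the companion result [6, Theorem 1], which describes the region (5) one coordinate at a time. It is independent of Section III-A. As in [6], the idea is to show that a ratio is monotone. Here Cauchy–Schwarz supplies the required inequality directly.

**Theorem 2** Let $\delta>0$, fix all coordinates except $d_v$, and put $\Psi=\sum_{u\ne v}(\pi_u/\pi_v)^2s_u^2(d_u)$. Suppose that $F_v$ is continuous or that $\Psi>0$. Then exactly one value $\hat d_v$ satisfies

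$$\frac{(\hat d_v-m_v(\hat d_v))^2}{s_v^2(\hat d_v)+\Psi}=\frac1{\delta^2}. \tag{6}$$

The right derivative of $\Theta$ in $d_v$ is nonnegative for $d_v\le\hat d_v$. For $d_v>\hat d_v$ it is negative, unless $v$ is saturated, in which case it is zero.

*Proof:* Write $t=d_v$, and let $t_0$ be the essential infimum of $T_v$. For $t\le t_0$ we have $t=m_v(t)$, so (6) fails. On this range the right derivative is $\pi_v\bar F_v(t)\ge0$. This follows from (2) if $\Psi>0$. If $\Psi=0$, it follows from $s_v(t)=0$ and $s_v(t+\varepsilon)\le\varepsilon\sqrt{F_v(t+\varepsilon)}=o(\varepsilon)$.

For $t>t_0$, put

$$U=(t-T_v)^+,\qquad a=E\,U=t-m_v(t)>0,\qquad A=\Psi+E\,U^2,\qquad \rho=a^2/A.$$

Cauchy–Schwarz gives $a^2\le F_v(t)E\,U^2\le F_v(t)A$. The second inequality is strict if $\Psi>0$. The first is strict if $F_v$ is continuous, since $U$ is then not almost surely constant on $\{T_v\le t\}$. Thus $\rho<F_v(t)\le1$.

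The functions $a$ and $A$ are locally Lipschitz, with $a'=F_v$ and $A'=2a$ almost everywhere. Therefore

$$\rho'=\frac{2a\,(F_vA-a^2)}{A^2}>0\quad\text{almost everywhere}.$$

As $t\downarrow t_0$ we have $\rho\to0$, using $a\to0$ if $\Psi>0$ and $F_v(t)\to0$ otherwise. As $t\to\infty$, bounded convergence gives $a/t\to1$ and $A/t^2\to1$, so $\rho\to1$.

Since $S^2=\pi_v^2(A-a^2)>0$, we have $b_v=1-\delta\sqrt{\rho/(1-\rho)}$. This decreases continuously and strictly from $1$ to $-\infty$. Equation (6) says that $b_v=0$, and the remaining claims follow from (2). □

The exception for saturated demands is not stated in [6]. It is necessary, because $\Theta$ is constant in $d_v$ once $v$ is saturated.

### C. Sufficient Conditions for Optimality

The region (5) need not be convex [6, Section IV-B], so Theorem 1 alone does not settle global optimality. Mitra and Wang address this with conditions that place the optimum in a box inside the region. Lemma 1 holds for all $y$ and so gives a direct route.

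**Lemma 2** If $S(d)>0$, then for every $y$,

$$\Theta(y)-\Theta(d)\le\sum_{v\in\mathcal V}\pi_vb_v\,\big[m_v(y_v)-m_v(d_v)\big], \tag{7}$$

where $b_v$ is evaluated at $d$.

*Proof:* Let $\Delta_v=\min(T_v,y_v)-\min(T_v,d_v)$. If $T_v\ge d_v$, then $q_v=b_v$. If $T_v<d_v$, then $\Delta_v\le0$ and $q_v\ge b_v$. In both cases $q_v\Delta_v\le b_v\Delta_v$. Lemma 1 now gives

$$\Theta(y)-\Theta(d)\le\sum_v\pi_vE[q_v\Delta_v]\le\sum_v\pi_vb_v\,E\,\Delta_v.\qquad\square$$

**Theorem 3** Let $d\in\mathcal D$ satisfy $S(d)>0$, and suppose that $b_v\ge0$ for every saturated demand $v$. If

$$\sum_{v\in\mathcal V}g_v\,(z_v-d_v)\le0\quad\text{for all }z\in\mathcal D, \tag{8}$$

then $d$ maximizes $\Theta$ over $\mathcal D$.

*Proof:* Let $N=\{v:b_v<0\}$. A demand $v\in N$ is not saturated, so $g_v<0$. It must have $d_v=\underline d_v$, since otherwise lowering $d_v$ would be feasible by (3) and would violate (8).

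Take $y\in\mathcal D$. For $v\in N$ we have $y_v\ge d_v$, so the corresponding term of (7) is nonpositive. For $v\notin N$, concavity of $m_v$ bounds the term by $g_v(y_v-d_v)$.

Let $z$ agree with $d$ on $N$ and with $y$ elsewhere. Then $z\in\mathcal D$ by (3), and

$$\Theta(y)-\Theta(d)\le\sum_vg_v\,(z_v-d_v)\le0.\qquad\square$$

Suppose, for instance, that all demands have the truncated Gaussian distributions of [6, Section V]. Then throughout $\mathcal D$ we have $S>0$, no demand is saturated, and $\Theta$ is differentiable. Every local maximum on $\mathcal D$ satisfies (8), because $\mathcal D$ is convex. Hence every local maximum is global, for any network and any $\delta\ge0$.

## IV. A Special Case: Uniform Distribution

Take $n$ independent demands uniform on $[0,1]$, with $\pi_v=\delta=1$. At $d_v=2/3$ for all $v$, we have $m_v=4/9$ and $s_v=2/9$. Thus $b_v=1-1/\sqrt n\ge0$, and Theorem 1 applies.

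The usual dual weight for the objective (1) is

$$Q=1-\delta\,\frac{W(d)-E\,W(d)}{S(d)}.$$

With probability $3^{-n}$ all demands exceed $2/3$, and then $Q=1-\sqrt n$. This is negative for $n\ge2$, so an argument that requires $Q\ge0$ does not yield the theorem. The weights in (4) are the conditional expectations $q_v=E[Q\mid T_v]$, and they remain at least $1-1/\sqrt n$.

The case $n=1$ shows why Theorem 3 restricts saturated demands. Let $\mathcal D=[1/2,2]$. For every $d\ge1$,

$$\Theta(d)=\frac12-\frac1{\sqrt{12}}<\frac29=\Theta(2/3).$$

These saturated points have zero derivative and satisfy (8), but they are not global maxima.

## V. Conclusion

For independent demands and at any point of positive revenue variance, Cauchy–Schwarz gives a separable function that touches the mean-risk objective from above. A nonnegative gradient makes this function concave in the unsaturated coordinates, and the Mitra–Wang theorem follows by comparing second differences. Because the bound is global, it also makes the first-order condition sufficient for optimality, subject to the restriction on saturated demands in Theorem 3.
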